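# Sparse Convex Learning with a Parameter Server: Each Worker's Communication Is Nearly Linear in Its Working Set

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many bits one worker must exchange with a parameter server during an entire training run. We consider convex Lipschitz losses and a convex regularizer with bounded domain. The server is a single party that knows each worker's working set of coordinates, and local computation is free. Suppose worker $r$ has a working set of $s_r$ coordinates and each of its examples involves at most $k_r$ of them. We give a randomized protocol that finds an $\epsilon$-minimizer while every worker sends and receives only $\tilde O(k_rs_r)$ bits. The hidden factor is polylogarithmic in the total size of the working sets, the relative accuracy and the failure probability. No condition number appears. For polylogarithmic $k_r$ and inverse polynomial accuracy, the bound is optimal on every link up to logarithmic factors. We also show that synchronization cannot be localized in the same way. For a suitable polyhedral constraint at the server, $m$ workers with working sets of size $O(\log m)$ need $\tilde\Omega(m^{1/4})$ rounds under any prescribed polynomial bit budget.

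## 1 Introduction

Large linear models are trained on sparse data. An example involves few features, and even a whole shard of examples may involve only a small part of the model, called the *working set* of the worker that stores it. The parameter server of Li, Andersen, Smola and Yu [12] relies on this. On their advertising data, the average working set was 7.8% of the model with 100 workers and 0.15% with 10,000.

Working sets make one iteration cheap. Two obstacles remain before the whole run is cheap:

- The number of iterations of a first-order method depends on the global problem. A worker with a tiny shard keeps communicating for as long as the rest of the system has not converged.
- The gradient of a shard is dense on its working set, even if every example is sparse. Cutting plane methods remove the condition number, but they transmit many such gradients.

The filters of [12] address both obstacles by suppressing entries that are unlikely to matter. They were effective in experiments, but came with no bound on total traffic. We ask how far filtering can go in principle. Can every worker finish the run with a budget set by its own working set, whatever the other workers hold?

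**Motivating Application.** Consider the regularized problem

$$\underset{w\in\mathbb R^p}{\text{minimize}}\quad F(w):=f(w)+h(w),\qquad f(w):=\sum_{r=1}^m\sum_{i\in I_r}f_i(w).\tag{1}$$

Worker $r$ holds the losses $f_i$ with $i\in I_r$. Each depends on at most $k_r$ coordinates of a working set of size $s_r$. The server holds $h$. All functions are convex, the losses are Lipschitz, and $h$ has bounded domain. This covers $\ell_1$-regularized logistic regression, support vector machines and minimum cuts. Let $\Lambda$ be the logarithmic factor defined in (2) below. With local computation free, we prove three results.

- **A local budget suffices.** One randomized protocol solves (1) to high accuracy, and in every execution each worker $r$ exchanges $O(k_rs_r\Lambda^3)$ bits (Theorem 2). This is the traffic of $O(k_r\Lambda^2)$ gradient iterations with $\Lambda$-bit numbers.
- **The budget is nearly optimal for sparse data.** For every family of working sets, link $r$ needs about $s_r$ bits per bit of relative accuracy (Proposition 3).
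- **The number of rounds is not local.** For general convex $h$, working sets of size $O(\log m)$ can force $\tilde\Omega(m^{1/4})$ rounds, even with a polynomial bit budget (Theorem 4).

**Outline:** Section 2 reviews earlier work and fixes the model. Section 3 describes the two mechanisms used on each link, and Section 4 gives the algorithm and its guarantee. Section 5 contains lower bounds and applications, and Section 6 concludes. The two main proofs are in Appendices A and B.

## 2 Background

**Related Work.** Tsitsiklis and Luo [17] initiated the study of bit complexity in convex optimization. Vempala, Wang and Woodruff [18] studied it for regression and linear programming on many machines. For a broad class of gradient-based methods, the number of rounds must grow with the condition number [1].

The closest work concerns decomposable functions. Dong, Jiang, Lee, Padmanabhan and Ye [6] keep separate convex approximations for the summands, and use $\tilde O(\sum_rs_r)$ subgradient calls in total. Ghadiri et al. [7] obtain $\tilde O(\sum_rs_r^2)$ bits in the blackboard model, where reading is free. They also bound the weighted number of calls for any one weight vector fixed in advance. These algorithms run in polynomial time, which we do not claim for ours. We replace $s_r^2$ by $k_rs_r$, charge both directions, and bound all links simultaneously. For dense, well-conditioned least squares and linear programs, the specialized protocols of [7] have better total bounds than ours.

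Sparsity has been exploited for two parties. Blikstad et al. [3] solve bipartite matching with nearly linear communication, using the fact that a violated constraint has a short description. This does not apply directly to a sum of losses, and they list maximum flow as open. Gholizadeh and Jiang [8] obtain $\tilde O(kp^{1.5})$ bits for linear programs with two-sided constraints and $k$-sparse rows. The best published bound we know for two-party maximum flow on $p$ vertices is $\tilde O(p^{1.5})$ [4, 8].

We borrow several tools. Exponential weights over a convex set [9] serve as a soft version of the center of gravity method [2]. Occasionally refreshed reference gradients come from variance reduction [10, 11]. Per-worker potentials and their weighting follow [6, 7], and doubling weights is in the spirit of Clarkson [5]. The new elements are a way to reconcile the workers using only sampled sparse messages, and a restart rule that turns a total bound into a bound for every link. The round lower bound reduces from pointer chasing [15]. It is related to Nemirovski's lower bound for parallel optimization [14], where the hidden function is high-dimensional.

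**The Communication Model.** The server group is treated as one party, joined to each worker by a private link. There is no broadcast. The server decides who speaks, messages are prefix-free bit strings, and bits in both directions are counted. In one *round*, the server sends messages to any set of workers and they reply simultaneously. Parties have private randomness and unrestricted local computation. The server produces the output.

**Assumption 1 (Sparse Convex Losses)** *Worker $r$ has a working set $S_r\subseteq\{1,\dots,p\}$ of size $s_r$ and finitely many losses $f_i:\mathbb R^p\to\mathbb R$. Each is convex, depends on at most $k_r$ coordinates, all in $S_r$, and is $G_i$-Lipschitz for $\|\cdot\|_\infty$. Here $1\le k_r\le s_r$, and $\sum_iG_i\le G$ over all workers. The function $h$ is closed, proper and convex, with domain contained in $[-1,1]^p$.*

Both ends of link $r$ know $S_r$ and $k_r$. This corresponds to key caching in [12], and otherwise costs $O(s_r\log p)$ bits once. For an accuracy $\epsilon\in(0,G]$ and a failure probability $\zeta\in(0,1)$, put

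$$N:=\sum_rs_r,\qquad K:=\sum_rk_rs_r,\qquad \Lambda:=\log_2\frac{2NG}{\epsilon\zeta}.\tag{2}$$

The numbers $m,N,K,G,\epsilon,\zeta$ are public. Let $L$ be the least positive integer with $2^L/L\ge2^{17}KG/(\epsilon\zeta)$. Since $K\le N^2$, we have $L=O(\Lambda)$. Set $\delta:=2^{-L}$ and $\eta:=2^{-15}$.

We identify a function on $\mathbb R^{S_r}$ with a function on $\mathbb R^p$ that ignores the other coordinates. A *tangent* of a convex function at a point is an affine minorant that is exact there.

## 3 Two Mechanisms for Local Communication

### 3.1 A Distribution in Place of a Cached Model

Workers do not receive the server's iterate. Instead, the two ends of link $r$ share a log-concave density $\pi_r$ on $[-2,2]^{S_r}$, initially uniform. It depends only on the messages sent over that link. Let $\mu_r$ and $\Sigma_r$ be its mean and covariance, and define

$$\sigma_r(a):=\tfrac1{16}\sqrt{a^\top\Sigma_ra+\delta^2\|a\|_2^2},$$

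$$A_r:=\{a\in\mathbb R^{S_r}:\|a\|_0\le k_r,\ \sigma_r(a)\le1\},\qquad B_r:=\{u\in\mathbb R^{S_r}:\langle a,u\rangle\le1\text{ for all }a\in A_r\}.$$

The function $\sigma_r$ is a norm, and both sets are compact and symmetric. We call $w\in\mathbb R^p$ *consistent* if $w_{S_r}-\mu_r\in\frac1{12}B_r$ for every $r$. Thus $w$ has to agree with $\mu_r$ only along sparse directions, and only up to the spread of $\pi_r$.

A *cut* on link $r$ is a function of one of the forms

$$\psi(u)=\langle a,u-\mu_r\rangle\quad\text{or}\quad\psi(u)=\big(\langle a,u-\mu_r\rangle+b\big)_+,\qquad a\in A_r,\ |b|\le1.$$

The sender rounds the coefficients to obtain a convex function $\hat\psi$ within $1/256$ of $\psi$ on the cube. It transmits $\hat\psi$, and both ends update

$$\pi_r(u)\ \leftarrow\ \frac{\pi_r(u)\,e^{-\eta\hat\psi(u)}}{\mathbf E_{\pi_r}e^{-\eta\hat\psi}}.\tag{3}$$

This preserves log-concavity. Since $\|a\|_2\le16/\delta$, it suffices to send $k_r$ indices and $k_r+1$ numbers of magnitude $O(k_r/\delta)$, rounded to multiples of $1/(512(k_r+1))$. A cut therefore takes $O(k_rL)$ bits.

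### 3.2 A Random Skip Filter with Restarts

Each link has a *price* $\kappa_r$, initially $k_r$, and a counter $c_r$, initially $0$. When the algorithm proposes a cut on link $r$, the server lets the exchange take place with probability $1/\kappa_r$. Otherwise nothing is sent. Every transmitted cut increments $c_r$.

When $c_r$ reaches $2^{23}s_rL$, the link *restarts*. Its density becomes uniform again, its counter returns to $0$, and its price doubles. The algorithm aborts if some link restarts $L$ times.

Discarding $\pi_r$ is what makes the price increase safe. The algorithm may have moved $\pi_r$ away from the optimum in return for progress on other links. Doubling the price would double the weight of that error, whereas the error of the uniform density is known in advance.

## 4 The Sampled Cut Method

**Workers.** For each of its examples, worker $r$ stores an *anchor* $\alpha_i$, which is a tangent of $f_i$ at an earlier value of $\mu_r$. The residual $D_i:=f_i-\alpha_i$ is convex and nonnegative. The worker computes:

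1. A tangent $\beta_i$ of $f_i$ at the current $\mu_r$, and the slope $d_i$ of $\beta_i-\alpha_i$.
2. A maximizer $z_i$ of $D_i$ over $\mu_r+B_r$, and a tangent $q_i$ of $D_i$ at $z_i$, with slope $a_i$.
3. The weight $e_i:=D_i(z_i)+\sigma_r(a_i)$.

It reports $V_r:=\sum_{i\in I_r}e_i$, rounded up to a multiple $\hat V_r$ of $\delta G/m$. Whenever it changes its anchors, it also pushes $g_r:=\sum_{i\in I_r}\nabla\alpha_i$, with entries rounded to multiples of $\delta G/N$.

Write $\alpha,\beta,V,\hat V$ for the sums over all examples or workers, and $\hat g$ for the sum of the rounded gradients. Then

$$V\le\hat V\le V+\delta G,\qquad\|\hat g-\nabla\alpha\|_1\le\delta G.\tag{4}$$

**Server.** The server stores a candidate solution $x$ and a scale $\Gamma>0$. It minimizes the model $M(u):=\langle\hat g,u\rangle+h(u)$ over consistent points and computes multipliers for this problem. Precisely, it finds $w\in\operatorname{dom}h$, numbers $\omega,\lambda\ge0$, and a finitely supported distribution $\mathcal D$ on pairs $(r,a)$ with $a\in A_r$, such that

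$$\omega\big(M(u)-M(w)\big)+\lambda\Big(\mathbf E_{\mathcal D}\langle a,u_{S_r}-\mu_r\rangle-\tfrac1{12}\Big)\ge0\quad\text{for all }u\in\operatorname{dom}h,\tag{5a}$$

$$\omega(3\hat V+\Gamma)+2\lambda=1,\qquad\text{and $w$ is consistent if }\omega>0.\tag{5b}$$

Lemma 6 shows that these always exist, even when $\operatorname{dom}h$ contains no consistent point.

**Algorithm.** The multipliers determine what is communicated next.

---

**Algorithm 1** Sampled Cut Method for (1)

*Initialization.* The server sets $\Gamma=G$ and lets $x$ be a minimizer of $h$. Every worker sets $\alpha_i=\beta_i$ and pushes $g_r$ and $\hat V_r$.

*Server step, repeated until $\Gamma=\delta G$ or an abort.* Solve (5), and draw exactly one of the following events.

- **Push from worker $r$**, with probability $3\omega\hat V_r$. Subject to the skip filter, ask worker $r$ for a cut.
- **Pull**, with probability $2\lambda$. Draw $(r,a)\sim\mathcal D$. Subject to the skip filter, send worker $r$ the cut $-\langle a,u-\mu_r\rangle$.
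- **Refresh**, with probability $\omega\Gamma$. Set $x\leftarrow w$ and $\Gamma\leftarrow\Gamma/2$. Every worker sets $\alpha_i\leftarrow\beta_i$ and pushes $g_r$.

*Worker $r$, when asked for a cut.* Choose example $i$ with probability $e_i/\hat V_r$. Send $(q_i/e_i)_+$ with probability $1/3$, and $\langle d_i/e_i,u-\mu_r\rangle$ with probability $2/3$. If no example is chosen, send the zero cut.

*After a cut.* Both ends apply (3) and the counter rule of Section 3.2.

*After a cut or a refresh.* Each worker involved reports its new $\hat V_r$.

*Output* $x$.

---

**Convergence Analysis.** The next theorem is our main result.

**Theorem 2** *Under Assumption 1, Algorithm 1 stops almost surely, and with probability at least $1-\zeta$ its output satisfies $F(x)-\min F\le\epsilon$. In every execution and for every $r$, worker $r$ is contacted $O(s_r\Lambda^2)$ times, and sends and receives*

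$$O(k_rs_r\Lambda^3)$$

*bits. The expected total over all links is $O(K\Lambda^2)$ bits. The implied constants are absolute.*

Appendix A contains the proof. The idea is to measure the distance of each $\pi_r$ from one fixed minimizer $w^*$. A sampled cut need not be a valid inequality for the problem. It only has to help at $w^*$ in expectation.

The hinge cuts make progress when the anchors are nearly exact at $w^*$. The linear cuts make progress when the current tangents are far from exact at $w^*$. Since a refresh turns tangents into anchors, the linear cuts pay in advance for any harm that poor anchors later cause. The two effects cancel, which leaves constant expected progress in every step.

## 5 Lower Bounds and Applications

**Bits per Link.** The dependence on $s_r$ cannot be improved for any family of working sets.

**Proposition 3** *Fix the working sets and a worker $r$. Suppose a protocol finds an $\epsilon$-minimizer with probability at least $2/3$ on all instances satisfying Assumption 1, even just those with one coordinate per loss. Then in some execution worker $r$ sends at least $s_r\log_2\frac{G}{e\epsilon}-1$ bits.*

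**Proof.** Let $h$ be the indicator of the cube, and give the other workers zero losses. Give worker $r$ the losses $(G/s_r)|w_j-y_j|$ for $j\in S_r$, with $y$ uniform in $[-1,1]^{S_r}$. An $\ell_1$ ball of radius $\rho$ in $\mathbb R^s$ has volume $(2\rho)^s/s!\le(2e\rho/s)^s$. Hence a fixed output is an $\epsilon$-minimizer with probability at most $(e\epsilon/G)^{s_r}$. Once the coins are fixed, $B$ bits from worker $r$ lead to at most $2^B$ outputs. Therefore $2^B(e\epsilon/G)^{s_r}\ge2/3$. ■

**Rounds.** Algorithm 1 sends cuts one at a time and uses $O(N\Lambda^2)$ rounds. Each worker takes part in only $O(s_r\Lambda^2)$ of them, so one might hope to run all links in parallel and finish in $\operatorname{poly}(\max_rs_r,\Lambda)$ rounds. In the generality of Assumption 1 this is impossible.

**Theorem 4** *Fix $C\ge1$. For every sufficiently large $m$ there are $m$ working sets of size $O(\log m)$, a bound $G=m^{O(1)}$, and a polytope with indicator $h$, such that the following holds. Suppose a randomized protocol finds a $1$-minimizer with probability at least $2/3$ for all losses of the form $\langle a,w\rangle_+$ that satisfy Assumption 1. If the workers always send at most $m^C$ bits in total, then in the worst case the protocol uses $\Omega(m^{1/4}/\log^{5/4}m)$ rounds. The implied constants depend only on $C$.*

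The proof is in Appendix B. On these same instances, Theorem 2 needs only $O(\log^5m)$ bits per worker. The polytope couples the workers and is not separable, so Theorem 4 makes no claim about $\ell_1$ regularization.

**Sparse Logistic Regression.** Take $n$ examples with labels $y_i=\pm1$ and feature vectors $\xi_i\in[-1,1]^p$, each with at most $k$ nonzero entries. Let

$$F(w)=\sum_i\log\big(1+e^{-y_i\langle\xi_i,w\rangle}\big)+\rho\|w\|_1,\qquad 0<\rho,\epsilon\le1.$$

Comparison with $w=0$ shows that every minimizer lies in the cube of radius $n/\rho$. After rescaling this cube, Assumption 1 holds with $G=n^2k/\rho$ and $N\le nk$. For every partition of the examples, worker $r$ therefore exchanges $O\big(ks_r\log^3\frac{2nk}{\rho\epsilon\zeta}\big)$ bits. No incoherence, strong convexity or similarity between shards is needed.

**Minimum Cuts.** Since accuracy enters only logarithmically, the method also solves discrete problems exactly.

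**Corollary 5** *Let the arcs of a directed graph, with positive integer capacities of total at most $U\ge2$, be split among any number of workers. Suppose the arcs of worker $r$ touch a set of $s_r$ vertices known to the server. Then with probability at least $4/5$ the server finds a minimum source–sink cut and its value, while every worker $r$ exchanges $O(s_r\log^3U)$ bits.*

**Proof.** An arc $(u,v)$ of capacity $c$ contributes the loss $c(w_u-w_v)_+$. Let $h$ restrict $w$ to $[0,1]^p$, with value $1$ at the source and $0$ at the sink. We may take $k_r\le2$ and $G=2U$, and we have $N\le2U$. Thresholding a feasible $w$ at a uniform level in $(0,1)$ gives a cut of expected capacity $F(w)$. Hence $\min F$ is the minimum cut value.

Apply Theorem 2 with $\epsilon=\zeta=1/10$ and threshold $x$. If $x$ is an $\epsilon$-minimizer, integrality shows that the cut is minimum with probability at least $9/10$. The server then sends each worker its $s_r$ membership bits and collects the contributions to the cut value. ■

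## 6 Conclusion

For convex learning on sparse examples, a worker's total communication is determined by its own working set, up to the example sparsity and logarithmic factors. Poor conditioning elsewhere in the system need not increase it. With general convex constraints, the number of synchronization rounds must still grow polynomially with the number of workers.

These results concern communication only. The constants are large, and we do not bound local running time. For linear models, the protocol improves on shipping a shard only when the shard has many more examples than features. We have not shown that the factor $k_r$ is necessary, and we do not treat the nonconvex losses considered in [12]. The number of rounds needed with a separable regularizer also remains undetermined.

## A Proof of Convergence for the Sampled Cut Method

We use two published results.

*Log-concave distributions* [13, Section 5]. A linear image of a log-concave random vector is log-concave. A real log-concave variable $X$ with mean $0$ and variance $1$ has density at most $1$, and satisfies $\Pr(|X|>t)\le e^{1-t}$.

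The density bound gives $\mathbf E|X|\ge\int_0^{1/2}(1-2t)\,dt=1/4$. Since $X$ has mean zero, this and the tail bound yield

$$\mathbf EX_+\ge\tfrac18,\qquad\mathbf E|X|^j\le e\cdot j!\quad(j\ge1).\tag{6}$$

*The minimax theorem* [16]. Let $\mathcal Y$ be compact and convex, and let $\mathcal U$ be convex. If a real function $P(y,u)$ is affine and continuous in $y$, and convex and lower semicontinuous in $u$, then $\max_y\inf_uP=\inf_u\max_yP$.

We first check that the server's step is well defined.

**Lemma 6** *The system (5) has a solution.*

**Proof.** Let $\mathcal C$ be the convex hull of the affine functions $u\mapsto\langle a,u_{S_r}-\mu_r\rangle-\frac1{12}$, over all $r$ and $a\in A_r$. This set is compact, and each element corresponds to a finitely supported distribution $\mathcal D$. A point $u$ is consistent exactly when $\max_{\varphi\in\mathcal C}\varphi(u)\le0$.

Suppose that $\operatorname{dom}h$ has no consistent point. The minimax theorem gives $\varphi\in\mathcal C$ with $\varphi\ge0$ on $\operatorname{dom}h$. Take $\omega=0$, $\lambda=1/2$ and any $w\in\operatorname{dom}h$.

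Otherwise let $w$ minimize $M$ over the closed set of consistent points. It exists because $M$ is closed and has bounded domain. Every $u\in\operatorname{dom}h$ either satisfies $M(u)\ge M(w)$ or is inconsistent. Apply the minimax theorem to the compact convex set

$$\{(t,\chi):\ t\in[0,1],\ \chi\in(1-t)\mathcal C\}$$

and the payoff $t(M(u)-M(w))+\chi(u)$. This gives (5a) with $(\omega,\lambda)=(t,1-t)$. Since $\Gamma>0$, rescaling gives (5b). ■

Fix a minimizer $w^*$ of $F$. Let $Q_r$ be uniform on $w^*_{S_r}+[-\delta,\delta]^{S_r}$, and put $Z_r:=\mathrm{KL}(Q_r\,\|\,\pi_r)\ge0$. When $\pi_r$ is uniform, we have

$$Z_r=s_r\ln(2/\delta)\le s_rL,\tag{7}$$

because $L\ge17$. Define the *gain* of a cut on link $r$ by

$$\operatorname{gain}(\psi):=\mathbf E_{\pi_r}\psi-\mathbf E_{Q_r}\psi.$$

The next lemma converts gain into a decrease of $Z_r$.

**Lemma 7** *The update (3) changes $Z_r/\eta$ by at most $-\operatorname{gain}(\psi)+\frac1{64}$.*

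**Proof.** The change in $Z_r$ equals $\eta\,\mathbf E_{Q_r}\hat\psi+\ln\mathbf E_{\pi_r}e^{-\eta\hat\psi}$. Replacing $\hat\psi$ by $\psi$ alters this by at most $\eta/128$. Since $256\eta=1/128$, it suffices to prove

$$\ln\mathbf E_{\pi_r}e^{-\eta\psi}\le-\eta\,\mathbf E_{\pi_r}\psi+256\eta^2.$$

Under $\pi_r$, the variable $X=\langle a,u-\mu_r\rangle$ is log-concave, with mean $0$ and variance at most $256$. If $\psi=X$, put $y=16\eta$. By (6),

$$\mathbf Ee^{-\eta X}\le1+\frac{y^2}2+\frac{ey^3}{1-y}\le1+256\eta^2.$$

If $\psi=(X+b)_+$, then $\psi\ge0$ and $\mathbf E\psi^2\le257$. Hence $\mathbf Ee^{-\eta\psi}\le1-\eta\mathbf E\psi+\frac{257}2\eta^2$. In both cases $\ln t\le t-1$ finishes the proof. ■

We next collect the properties of a single example. Part (a) shows that the functions sent by workers are cuts.

**Lemma 8** *For every $i\in I_r$ the following hold.*

*(a) The vectors $a_i$ and $d_i$ are $k_r$-sparse, and $\sigma_r(a_i)$, $\sigma_r(d_i)$ and $|q_i(\mu_r)|$ are at most $e_i$. Moreover, $e_i\le12G_i$.*

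*(b) $\mathbf E_{\pi_r}(q_i)_+-\mathbf E_{Q_r}(q_i)_+\ge e_i/3-D_i(w^*)-3\delta G_i$.*

*(c) If $w$ is consistent, then $D_i(w)-D_i(\mu_r)\le e_i/12$.*

**Proof.** Write $v=D_i(z_i)\ge0$ and $\sigma=\sigma_r(a_i)$, so that $e_i=v+\sigma$. The function $D_i$ depends on at most $k_r$ coordinates and is $2G_i$-Lipschitz. Its subgradients, including $a_i$ and $d_i$, are therefore $k_r$-sparse with $\ell_1$ norm at most $2G_i$.

(a) Since $z_i-\mu_r\in B_r$ and $a_i$ is sparse,

$$|q_i(\mu_r)-v|=|\langle a_i,z_i-\mu_r\rangle|\le\sigma.\tag{8}$$

Thus $|q_i(\mu_r)|\le e_i$. The set $B_r$ contains the unit ball of the norm dual to $\sigma_r$, so some $u\in B_r$ has $\langle d_i,u\rangle=\sigma_r(d_i)$. It follows that

$$v\ge D_i(\mu_r+u)\ge D_i(\mu_r)+\sigma_r(d_i)\ge\sigma_r(d_i).$$

Every coordinate has variance at most $4$ under $\pi_r$. Hence $\sigma_r(a)\le\|a\|_1$ and $B_r\subseteq[-1,1]^{S_r}$. Since $D_i$ vanishes at a point of $[-2,2]^{S_r}$, we get $v\le10G_i$ and $\sigma\le2G_i$.

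(b) Under $\pi_r$, the variable $X=\langle a_i,u-\mu_r\rangle$ has standard deviation at least $16\sigma-2\delta G_i$. By (6), $\mathbf EX_+\ge2\sigma-\delta G_i/4$. By (8), $q_i\ge X-\sigma$. Therefore

$$\mathbf E_{\pi_r}(q_i)_+\ge\sigma-\delta G_i/4.$$

Also by (8), $\mathbf E_{\pi_r}(q_i)_+\ge q_i(\mu_r)\ge v-\sigma$. Combining these two bounds with weights $2/3$ and $1/3$ gives

$$\mathbf E_{\pi_r}(q_i)_+\ge e_i/3-\delta G_i/6.$$

On the other hand $(q_i)_+\le D_i$, so $\mathbf E_{Q_r}(q_i)_+\le D_i(w^*)+2\delta G_i$.

(c) Write $w_{S_r}=\mu_r+u/12$ with $u\in B_r$. Convexity gives $D_i(w)\le\frac{11}{12}D_i(\mu_r)+\frac1{12}v$, and $D_i(\mu_r)\ge0$. ■

Define the current gap, and the gap that a refresh would produce, by

$$\gamma:=F(x)-\alpha(w^*)-h(w^*),\qquad\gamma^+:=F(w)-\beta(w^*)-h(w^*).$$

The gap is a sum of two nonnegative terms:

$$\gamma=\big(F(x)-F(w^*)\big)+\sum_iD_i(w^*).\tag{9}$$

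Let $\mathcal G$ be the expected gain that one step would have if no cut were skipped, with a refresh counted as zero. The following inequality is the center of the proof.

**Lemma 9** *At every step before termination,*

$$\mathcal G\ge\tfrac1{18}+\omega(2\gamma^+-\gamma)-4\omega\Gamma.$$

**Proof.** Write $r(i)$ for the worker holding example $i$. Without skipping, its hinge cut is sent with probability $\omega e_i$, and its linear cut with probability $2\omega e_i$. If $e_i=0$, then $q_i=0$ and $d_i=0$ by Lemma 8(a), so such examples can be included in all sums.

By Lemma 8(b) and (9), the hinge cuts contribute at least

$$\omega\big(V/3-\gamma-3\delta G\big).\tag{10}$$

The means of $\pi_r$ and $Q_r$ are $\mu_r$ and $w^*_{S_r}$. Hence the linear cuts of the workers and the server together contribute $2J$, where

$$J=\lambda\,\mathbf E_{\mathcal D}\langle a,w^*_{S_r}-\mu_r\rangle-\omega\sum_i\big\langle d_i,w^*_{S_{r(i)}}-\mu_{r(i)}\big\rangle.$$

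Apply (5a) at $u=w^*$, and use (4) with $\|w-w^*\|_\infty\le2$. The first term of $J$ is at least

$$\lambda/12+\omega\big(\alpha(w)+h(w)-\alpha(w^*)-h(w^*)-2\delta G\big).$$

The affine function $\beta_i-\alpha_i$ takes the value $D_i(\mu_{r(i)})$ at $\mu_{r(i)}$. So the sum in the second term equals

$$\beta(w^*)-\alpha(w^*)-\sum_iD_i(\mu_{r(i)}).$$

Substituting $\alpha(w)+h(w)=F(w)-\sum_iD_i(w)$, we obtain

$$\begin{aligned}J&\ge\frac\lambda{12}+\omega\Big(\gamma^+-\sum_i\big(D_i(w)-D_i(\mu_{r(i)})\big)-2\delta G\Big)\\&\ge\frac\lambda{12}+\omega\Big(\gamma^+-\frac V{12}-2\delta G\Big).\end{aligned}\tag{11}$$

The last step is trivial if $\omega=0$, and follows from Lemma 8(c) otherwise. Adding (10) and twice (11) gives

$$\mathcal G\ge\frac{\omega V+\lambda}6+\omega(2\gamma^+-\gamma)-7\omega\delta G.$$

Before termination, $\delta G\le\Gamma/2$. By (4) and (5b), $1\le3(\omega V+\lambda)+\frac52\omega\Gamma$. The claim follows because $\frac5{36}+\frac72\le4$. ■

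**Proof of Theorem 2.** Resolve all choices of tangents, maximizers and multipliers by fixed rules. Each step then has finitely many outcomes. Consider the nonnegative potential

$$\Phi:=\sum_r\kappa_r\Big(\frac{Z_r}\eta+\frac{c_r}{128}\Big)+\frac\gamma\Gamma+4\log_2\frac\Gamma{\delta G}.$$

*Initial value.* Initially $x$ minimizes $h$ and $\alpha$ is tangent to $f$ at $0$. Hence $\gamma\le f(x)-\alpha(w^*)\le2G$. By (7),

$$\Phi_0\le2^{15}KL+2+4L\le2^{16}KL.$$

*Restarts do not increase $\Phi$.* Just before a restart, the term of link $r$ is at least $\kappa_rc_r/128=2^{16}\kappa_rs_rL$. By (7), it is at most $2\kappa_r\cdot2^{15}s_rL$ afterwards, where $\kappa_r$ denotes the old price.

*Drift.* By Lemma 7, transmitting a cut $\psi$ changes the term of link $r$ by at most $\kappa_r\big(-\operatorname{gain}(\psi)+\frac3{128}\big)$, including the increment of the counter. The skip filter multiplies the probability of this event by $1/\kappa_r$. So the prices cancel, and the expected change of the sum over links is at most $-\mathcal G+\frac3{128}$.

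A refresh has probability $\omega\Gamma$. It replaces $\gamma/\Gamma$ by $2\gamma^+/\Gamma$ and lowers the last term of $\Phi$ by $4$. Its expected contribution is therefore $\omega(2\gamma^+-\gamma)-4\omega\Gamma$. By Lemma 9, conditionally on the past,

$$\mathbf E[\text{change in }\Phi]\le-\frac1{18}+\frac3{128}\le-\frac1{36}.$$

Let $T$ be the number of steps, including those in which the cut is skipped. Summing the drift up to $\min(T,t)$ and letting $t\to\infty$, monotone convergence and Fatou's lemma give

$$\mathbf ET\le36\Phi_0,\qquad\mathbf E\Phi_T\le\Phi_0.\tag{12}$$

In particular, the algorithm stops almost surely.

*Aborts are unlikely.* Let $Y$ be the sum, over all transmitted cuts, of the price of the link at the time of transmission. Its conditional expected increase in one step is at most $1$. Hence $\mathbf EY\le\mathbf ET\le36\Phi_0$. If a link restarts $L$ times, it has carried at least $2^{23}$ cuts at a price of at least $2^{L-1}$. Markov's inequality gives

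$$\Pr(\text{abort})\le36\cdot2^{-22}\,\delta\Phi_0\le\delta\Phi_0.$$

*Accuracy.* If there is no abort, the run ends with $\Gamma=\delta G$. By (9), we then have $F(x)-F(w^*)\le\gamma\le\delta G\,\Phi_T$. By (12) and Markov's inequality, the total failure probability is at most

$$\delta\Phi_0+\frac{\delta G\Phi_0}\epsilon\le\frac{2^{17}KLG}{2^L\epsilon}\le\zeta.$$

*Communication.* Link $r$ carries at most $2^{23}s_rL^2$ cuts, each of $O(k_rL)$ bits. It also carries at most $L+1$ gradients. Their entries are bounded by $G$, so each takes $O(s_rL)$ bits. Every exchange includes $O(1)$ control bits and one report $\hat V_r$, which takes $O(L)$ bits by Lemma 8(a). Between its exchanges, the state of worker $r$ does not change and its link is silent.

This gives $O(s_rL^2)$ contacts and $O(k_rs_rL^3)$ bits in every execution. Finally, $k_r\le\kappa_r$ always holds, so the expected total is $O(L\,\mathbf EY+NL^2)=O(KL^2)$. ■

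## B Proof of the Lower Bound on Rounds

We encode a chain of table lookups as an instance of (1). The difficulty is that a convex combination of wrong chains could hide its errors. To prevent this, each table is replicated on many workers, and different histories are checked by nearly disjoint sets of replicas. Notation in this appendix is independent of Appendix A.

### B.1 Construction

Put $\ell=\lceil(C+2)\log_2m\rceil$ and $\mathcal X=\{-1,1\}^\ell$. Let

$$T=\Big\lfloor\Big(\frac m{768\,\ell^5}\Big)^{1/4}\Big\rfloor,\qquad d=2T\ell,\qquad n=16T^2\ell^3,\qquad W=48T\ell^2.$$

There is one worker for each triple $(t,i,j)\in[T]\times[n]\times[W]$, and we call $t$ its *stage*. This uses $TnW=768T^4\ell^5\le m$ workers. Each has its own block of coordinates $(z,u,v)\in\mathbb R\times\mathbb R^\ell\times\mathbb R^\ell$, and we take $k_r=s_r=2\ell+1$. Any remaining workers have zero loss and one coordinate, which is fixed to $0$.

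For each $t$, assign to every history $y\in\mathcal X^{t-1}$ a word $E_t(y)\in[W]^n$, so that distinct histories agree in fewer than $d$ positions. Such an assignment exists. Two independent random words agree in at least $d$ positions with probability at most

$$\binom ndW^{-d}\le\Big(\frac{en}{dW}\Big)^d=(e/6)^d<2^{-2T\ell},$$

and there are fewer than $2^{2T\ell}$ pairs of histories.

Fix $c_0=(1,\dots,1)$. For a chain $c=(c_1,\dots,c_T)\in\mathcal X^T$, define a vector $w(c)$ as follows. The block of worker $(t,i,j)$ is $(1,c_{t-1},c_t)$ if $j=E_t(c_1,\dots,c_{t-1})_i$, in which case we call the worker *active* for $c$. All other blocks are zero. Let $h$ be the indicator of $\operatorname{conv}\{w(c):c\in\mathcal X^T\}$.

The input consists of tables $\phi_1,\dots,\phi_T:\mathcal X\to\mathcal X$. Every worker of stage $t$ holds the losses $(g_{t,y})_+$ for $y\in\mathcal X$, where

$$g_{t,y}(z,u,v):=\frac{\ell z-\langle\phi_t(y),v\rangle}2-\ell\cdot\frac{\ell z-\langle y,u\rangle}2.$$

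Each $g_{t,y}$ is linear. Assumption 1 holds with $G=2\ell^22^\ell m=m^{O(1)}$. For $u,v\in\mathcal X$, writing $\operatorname{Ham}$ for Hamming distance,

$$g_{t,y}(1,u,v)=\operatorname{Ham}(v,\phi_t(y))-\ell\operatorname{Ham}(u,y).\tag{13}$$

The *true chain* $c^*$ is given by $c^*_0=c_0$ and $c^*_t=\phi_t(c^*_{t-1})$.

**Lemma 10** *From any $1$-minimizer $x$, the server can compute $c_T^*$ without knowing the tables.*

**Proof.** By (13), every loss vanishes at $w(c^*)$. Hence $\min F=0$. Write $x=\mathbf E\,w(c)$ for a random chain $c$. Let $p_t$ be the probability that $c$ agrees with $c^*$ in positions $1,\dots,t$, so that $p_0=1$.

Fix $t$, and sum $g_{t,c^*_{t-1}}$ over the $n$ workers of stage $t$ that are active for $c^*$. We evaluate this sum at $w(c)$ in two cases.

- If $c$ agrees with $c^*$ before position $t$, all these workers are active for $c$. The sum is $n\operatorname{Ham}(c_t,c_t^*)$.
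- Otherwise fewer than $d$ of them are active for $c$. By (13), the sum is at least $-d\ell^2$.

By linearity, the sum at $x$ is at least $n(p_{t-1}-p_t)-d\ell^2$. All losses are nonnegative and $(g)_+\ge g$, so summing over $t$ gives

$$F(x)\ge n(1-p_T)-Td\ell^2=n\big(1-p_T-\tfrac18\big).$$

Since $F(x)\le1\le n/8$, we have $p_T\ge3/4$. The sum of the $v$-blocks of $x$ over all workers of stage $T$ equals $n\,\mathbf Ec_T$. Its coordinatewise signs are therefore $c_T^*$. ■

### B.2 Following the Chain

**Proof of Theorem 4.** We use the standard round-by-round argument for pointer chasing [15]. Suppose that a protocol uses at most $T-1$ rounds, and pad it with empty rounds to exactly $T-1$. Choose all table entries independently and uniformly. By averaging, we can fix the coins so that the protocol succeeds with probability at least $2/3$ over the tables.

Let $H_t$ consist of all replies in rounds $1,\dots,t$, together with $c_1^*,\dots,c_t^*$. The server has no private input, so its messages are functions of earlier replies. Each condition that specifies a value of $H_t$ therefore concerns a single table. It follows that the tables are independent conditionally on $H_t$.

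For $0\le t<T$, let $\Delta_t$ be the expected total variation distance between the law of $c^*_{t+1}$ given $H_t$ and the uniform law. Clearly $\Delta_0=0$.

For $t\ge1$, let $Y$ consist of $H_{t-1}$ and the replies of stage $t+1$ in round $t$. Given $H_{t-1}$, those replies depend only on $\phi_{t+1}$. The other replies in that round, and $c_t^*$, depend only on the other tables. Conditional independence has two consequences:

- The law of $\phi_{t+1}$ given $H_t$ equals its law given $Y$.
- The law of $c_t^*$ given $Y$ equals its law given $H_{t-1}$.

Let $\tau_Y(y)\in[0,1]$ be the total variation distance between the law of $\phi_{t+1}(y)$ given $Y$ and the uniform law. The two facts give

$$\Delta_t=\mathbf E\,\tau_Y(c_t^*)\le\Delta_{t-1}+2^{-\ell}\sum_{y\in\mathcal X}\mathbf E\,\tau_Y(y).\tag{14}$$

The entries of $\phi_{t+1}$ are independent, and $Y$ is determined by the workers' replies and the true chain. Measuring information in bits, we have

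$$\sum_yI(\phi_{t+1}(y);Y)\le I(\phi_{t+1};Y)\le m^C+T\ell\le2m^C.$$

By Pinsker's and Jensen's inequalities, the last term of (14) is at most $\sqrt{2m^C/2^\ell}\le\sqrt2/m$. Hence $\Delta_{T-1}\le\sqrt2\,T/m$.

The output is a function of $H_{T-1}$. So the server can identify $c_T^*$ with probability at most $2^{-\ell}+\sqrt2\,T/m$, which is less than $2/3$ for large $m$. This contradicts Lemma 10. At least $T=\Omega(m^{1/4}/\log^{5/4}m)$ rounds are therefore necessary. ■
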